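# Least-Squares λ Policy Iteration: A Sharp Threshold between Convergence and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed-point version of Least-Squares λ Policy Iteration (Thiery & Scherrer, 2010) on a fixed sample set. We assume the standard condition $c<1$ on a coverage coefficient, under which Fitted Value Iteration converges, and ask what $\lambda\in(0,1)$ can do to this convergence. We give an explicit threshold $c_\lambda$, for instance $c_{1/2}=\tanh(\pi/4)$. For $\lambda\le 0.73$, the algorithm converges geometrically whenever $c<c_\lambda$, with any number of actions. For larger λ we prove this when $c<0.96\,c_\lambda$. For every λ, any bound on $c$ above $c_\lambda$ allows attracting cycles. For rational λ and in exact arithmetic, it also allows runs that approach no cycle, and whether a run ends in a cycle is undecidable. Above $1/(1+\lambda)$, convergence itself is undecidable.

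## 1. Introduction

We consider the long-run behavior of approximate policy iteration when the value function is linear in a set of features and one sample set serves for all iterations.

Least-Squares λ Policy Iteration (LSλPI) of Thiery & Scherrer (2010) connects Fitted Value Iteration ($\lambda=0$) with LSPI ($\lambda=1$; Lagoudakis & Parr, 2003). Its authors note that the limit of the fixed-point version does not depend on λ. Whether the limit is reached does depend on λ: on their chain problem the policy converges for $\lambda=0.7$ and oscillates for large λ. They attribute non-convergence to cycles of policies. This raises a question in two parts. *If the samples are good enough to guarantee convergence at $\lambda=0$, how far can λ be raised? And beyond that point, is the failure always a cycle?*

**Policy oscillation** is a classical phenomenon (Bertsekas & Tsitsiklis, 1996). It can be excluded by smoothing the greedy step (Perkins & Precup, 2003) or by using monotone architectures (Bertsekas, 2011). For greedy policies and general features, the usual tool is a **coverage condition**, introduced for Q-learning by Melo et al. (2008). We use the form of Chen et al. (2022), written $c<1$.

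A one-step estimate shows that LSλPI converges if $c<1/(1+2\lambda)$. The same estimate gives the guarantee of Harutyunyan et al. (2016) for tabular Q(λ). At $\lambda=1$ it gives the bound $1/3$ for the **generalized Newton method** on absolute value equations (Griewank et al., 2015; Bello Cruz et al., 2016), which amounts to a two-action case of LSPI. For that method, Griewank et al. constructed cycles at norms just above $1/2$.

We show that the one-step estimate is not sharp. For $\lambda\le0.73$ we find the exact threshold, and for larger λ we locate it within 4%. We then show that the cycle explanation fails as soon as convergence can fail. This is specific to intermediate λ. When $c<1$, the algorithm converges at $\lambda=0$. At $\lambda=1$ it has finitely many possible iterates, so under a fixed tie-breaking rule it ends in a cycle. Figure 1 compares the constants.

| λ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
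|---|---|---|---|---|---|
| one-step guarantee $1/(1+2\lambda)$ | 0.833 | 0.625 | 0.500 | 0.417 | 0.357 |
| $c_\lambda$ (Theorems 1–3) | 0.906 | 0.761 | 0.656 | 0.575 | 0.512 |
| $1/(1+\lambda)$ (Theorem 4) | 0.909 | 0.769 | 0.667 | 0.588 | 0.526 |

*Figure 1.* The three constants. At $\lambda=0.9$, convergence is proved below $0.96\,c_\lambda$.

The convergence proof uses the multiplier method of control theory (Zames & Falb, 1968; Megretski & Rantzer, 1997). Our cycles build on the rotating sign pattern of Griewank et al. (2015). Simulating counter machines by piecewise affine maps is a known technique (Blondel et al., 2001), and so is hiding expansion in the ratios of shrinking coordinates (Kruglikov & Rypdal, 2006). Here the simulation must be carried out by LSλPI itself, at an arbitrarily small cost in $c$.

Section 2 sets the notations and defines the threshold. Sections 3 and 4 treat its two sides.

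## 2. Setting: LSλPI with coverage

An *instance* consists of a finite MDP with discount factor $\gamma\in(0,1)$, feature vectors $\phi(s,a)$, and a finite set of samples $(s,a,r',s')$. Let $E$ be the average over the samples, and assume that $\Sigma=E[\phi(s,a)\phi(s,a)^{\mathrm T}]$ is invertible. For a weight vector $w$ and a function $f$ of the sample, put

$$|w|^2=w^{\mathrm T}\Sigma w,\qquad \|f\|^2=E[f^2],\qquad Kf=\Sigma^{-1}E[\phi(s,a)f].$$

Since $K$ is least-squares regression, $|Kf|\le\|f\|$. Define two functions of the sample:

$$\Psi_\pi w=\gamma\,\phi(s',\pi(s'))^{\mathrm T}w,\qquad Mw=\gamma\max_a\phi(s',a)^{\mathrm T}w .$$

LSλPI with the fixed-point method takes a policy $\pi_k$ that is greedy for $w_{k-1}$ and solves

$$w_k=K\big(r'+\Psi_{\pi_k}(\lambda w_k+(1-\lambda)w_{k-1})\big).\tag{1}$$

Throughout, $\lambda\in(0,1)$. The **coverage coefficient** $c\geq0$ is given by

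$$c^2=\max_{w\ne0}\frac{\gamma^2E\big[\max_a(\phi(s',a)^{\mathrm T}w)^2\big]}{E\big[(\phi(s,a)^{\mathrm T}w)^2\big]},$$

and we always assume $c<1$. By definition,

$$\|\Psi_\pi w\|\le c|w|,\qquad \|Mw-Mw'\|\le c|w-w'|.\tag{2}$$

Hence (1) has a unique solution. For a fixed policy it defines an affine contraction of modulus at most $(1-\lambda)c/(1-\lambda c)$. Every run is bounded, because

$$(1-\lambda c)|w_k|\le\|r'\|+(1-\lambda)c|w_{k-1}|.$$

The map $F(w)=K(r'+Mw)$ of Fitted Value Iteration is a $c$-contraction. Let $w^*$ be its fixed point. Equation (1) reads $w_k=F(w_{k-1})+\lambda K\Psi_{\pi_k}(w_k-w_{k-1})$. This gives the one-step guarantee of the introduction, and also

$$(1-c)|w_{k-1}-w^*|\le|F(w_{k-1})-w_{k-1}|\le2|w_k-w_{k-1}|.\tag{3}$$

### The threshold

For a sequence $(x_k)_{k\in\mathbb Z}$, write $\hat x=\sum_kx_k\omega^k$, where $\omega=e^{-i\theta}$. Let $\langle\cdot\rangle$ be the average over $\theta\in(0,2\pi)$. We identify the operators

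$$(Dx)_k=x_k-x_{k-1},\qquad (Lx)_k=\lambda x_k+(1-\lambda)x_{k-1}$$

with their symbols $D=1-\omega$ and $L=\lambda+(1-\lambda)\omega$. With $t=|D|=2\sin(\theta/2)$ and $b=\lambda(1-\lambda)$, we have

$$|L|^2=1-bt^2,\qquad 2\operatorname{Re}(D\bar L)=(2\lambda-1)t^2 .$$

For $g>1$, let $N=g^2-|L|^2$. This is the symbol of

$$(Nx)_k=(g^2-1)x_k+b(2x_k-x_{k-1}-x_{k+1}).\tag{4}$$

Finally, let

$$\psi_g=\frac{\lambda\,\big(2gt+(1-2\lambda)t^2\big)}{g^2-1+\lambda(1-\lambda)t^2}.$$

**Lemma 1.** *The equation $\langle\psi_g\rangle=1$ has a unique root $g_\lambda>1$, and $g_\lambda>1+\lambda$.*

*Proof.* The set $\{z\in\mathbb C:|Lz-\lambda|\ge g|z|\}$ is the disc with center $-\lambda\bar L/N$ and radius $\lambda g/N$. The maximum of $2\operatorname{Re}(Dz)$ on this disc is $\psi_g$, attained only at

$$z_g=\lambda\,(g\bar D/t-\bar L)/N.\tag{5}$$

Increasing $g$ moves the disc into its own interior. So the continuous function $\langle\psi_g\rangle$ decreases strictly, and it tends to $0$.

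For $g=1+\lambda$, the point $z=1/(1-2\omega)$ satisfies $Lz-\lambda=g\omega z$ and $\langle2Dz\rangle=1$. As $\theta\to0$, it tends to $-1$, whereas $z_g$ has a non-real limit. Hence $\langle\psi_{1+\lambda}\rangle>1$. ∎

We define $c_\lambda=1/g_\lambda$. For $\lambda=1/2$, the substitution $u=\cos(\theta/2)$ gives $\langle\psi_g\rangle=\frac4\pi\operatorname{artanh}(1/g)$, so $c_{1/2}=\tanh(\pi/4)$.

## 3. Below the threshold: convergence

**Theorem 1 (Geometric convergence).** *Assume that $\lambda\le0.73$ and $c<c_\lambda$, or that $c<0.96\,c_\lambda$. There is a constant $C>1$, depending only on $\lambda$ and $c$, such that for every $w_0$ and every way of breaking ties,*

$$|w_k-w^*|^2\le C\,(1-1/C)^k\,|w_0-w^*|^2 .$$

### 3.1. An inequality for whole trajectories

We compare all pairs of iterates at once. For a finitely supported sequence, define

$$\mathcal E(x)=\sum_{n\ge1}J_n\sum_k(x_{k+n}-x_k)^2,\qquad J_n=\frac4{\pi(4n^2-1)}.$$

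The Fourier series $t=\sum_{n\ge1}2J_n(1-\cos n\theta)$ shows that $\mathcal E(x)=\langle t|\hat x|^2\rangle$. For sequences of vectors or functions, we use the norms of Section 2 in the definition.

**Lemma 2.** *Let $g>1$ and $0<\rho\le gJ_1/\lambda$. Put $\tau=\rho\lambda g$ and $\kappa=(\rho+1/\rho)/2$, and suppose that*

$$\psi=\lambda\big(2\kappa gt+(1-2\lambda)t^2\big)/N$$

*satisfies $\langle\psi\rangle\le1$. Then, for all finitely supported real sequences $m$ and $d$ with $d\ge0$,*

$$\mathcal E(Lm-\lambda d)\le g^2\mathcal E(m)-\tau\sum_k(Dm)_k^2+\tau\sum_k(Dm-d)_k^2 .\tag{6}$$

*Proof.* The right side minus the left side is the average of

$$tN|\hat m|^2-2\operatorname{Re}\big((\tau D-\lambda tL)\,\hat m\,\overline{\hat d}\,\big)+(\tau-\lambda^2t)|\hat d|^2 .$$

Minimizing over $\hat m$ bounds this expression below by

$$\Big(\tau-\lambda^2t-\frac{|\tau D-\lambda tL|^2}{tN}\Big)|\hat d|^2=\tau(1-\psi)|\hat d|^2 .$$

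Let $p_n=p_{-n}$ be the Fourier coefficients of $\psi$. Then

$$\langle(1-\psi)|\hat d|^2\rangle=(1-p_0)\sum_kd_k^2-\sum_{i\ne j}p_{i-j}d_id_j .$$

Since $p_0\le1$ and $d\ge0$, it suffices to show that $p_n\le0$ for $n\ge1$.

Taking Fourier coefficients of $N\psi$ gives $(Np)_n=-2\lambda\kappa gJ_n<0$ for $n\ge2$. For $n=1$ it gives

$$(g^2-1+2b)p_1-bp_2=-2\lambda\kappa gJ_1-\lambda(1-2\lambda)+bp_0\le\lambda(\lambda-2\kappa gJ_1)\le0,$$

where we used $2\kappa\ge1/\rho\ge\lambda/(gJ_1)$. Now $p_n\to0$, so a positive supremum over $n\ge1$ would be attained. At a maximizing index, the left side of the corresponding relation would be positive by (4), a contradiction. ∎

### 3.2. Proof of Theorem 1

**Choice of parameters.** We need $g$ and $\rho$ as in Lemma 2 with $gc<1$. If $\lambda\le0.73$, then $g_\lambda J_1>(1+\lambda)\frac4{3\pi}>\lambda$. So $g=g_\lambda$ and $\rho=1$ will do.

If $\lambda>0.73$, take $g=\alpha g_\lambda$ with $\alpha=1/0.96$, and $\rho=0.884$. This is allowed because $gJ_1/\lambda>2\alpha J_1>0.884$. Let $N_*$ be the value of $N$ at $g_\lambda$. Then $N\ge\alpha^2N_*$ and $N_*\ge\lambda(2+\lambda)$. Since $\langle t^2\rangle=2$, the equation defining $g_\lambda$ gives

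$$\langle2\lambda g_\lambda t/N_*\rangle=1+\lambda(2\lambda-1)\langle t^2/N_*\rangle\le5/3 .$$

The numerator of $\psi$ is nonnegative, and $\kappa\alpha<1.05$. Therefore

$$\langle\psi\rangle\le\alpha^{-2}\big(1+\tfrac53(\kappa\alpha-1)\big)<0.9216\cdot\tfrac{13}{12}<1 .$$

**Energy estimate.** Fix $T\ge1$. Let $\tilde w_k=w_k$ for $0\le k\le T$, and $\tilde w_k=w^*$ for all other integers $k$. Keep $\pi_1,\dots,\pi_T$, and for other $k$ let $\pi_k$ be greedy for $\tilde w_{k-1}$. Define the finitely supported sequences

$$e_k=\tilde w_k-w^*,\qquad m_k=M\tilde w_k-Mw^*,\qquad d_k=M\tilde w_k-\Psi_{\pi_k}\tilde w_k\ge0,$$

and $y=Lm-\lambda d$. Greediness means $\Psi_{\pi_k}\tilde w_{k-1}=M\tilde w_{k-1}$. Hence

$$(Dm-d)_k=\Psi_{\pi_k}(De)_k,\qquad y_k=m_{k-1}+\lambda\Psi_{\pi_k}(De)_k .\tag{7}$$

Apply (6) to each sample and average. On the right side, $\|(Dm)_k\|^2$ has coefficient $g^2J_1-\tau\ge0$, and $\|(Dm-d)_k\|^2$ has coefficient $\tau$. By (2) and (7), both are at most $c^2|(De)_k|^2$. Likewise $\|m_{k+n}-m_k\|\le c|e_{k+n}-e_k|$. Thus

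$$\mathcal E(y)\le g^2c^2\,\mathcal E(e).$$

By (1), $e_k=Ky_k$ except possibly at $k=0$ and $k=T+1$. By (7), the discrepancies there have norms at most $2|e_0|$ and $2|e_T|$. The function $\sqrt{\mathcal E}$ is a seminorm, and a unit impulse has energy $4/\pi$. So

$$(1-gc)\sqrt{\mathcal E(e)}\le\tfrac4{\sqrt\pi}\big(|e_0|+|e_T|\big).$$

**Rate.** Keeping the terms $n=1$ of $\mathcal E(e)$ and using (3), we obtain

$$\sum_{k=0}^{T-1}|w_k-w^*|^2\le C\big(|w_0-w^*|^2+|w_T-w^*|^2\big),$$

where $C>1$ depends only on $\lambda$ and $c$. The run is bounded, so the series converges and $w_T\to w^*$.

Let $T\to\infty$, and apply the result to the run started at $w_j$. The tails $U_j=\sum_{k\ge j}|w_k-w^*|^2$ then satisfy $U_j\le C|w_j-w^*|^2$. Hence $U_{j+1}\le(1-1/C)U_j$, which proves the theorem. ∎

## 4. Above the threshold: cycles and undecidability

We call a sequence *asymptotically periodic* if its difference from some periodic sequence tends to zero. The instances in the next three theorems are deterministic and have at most two actions per state.

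**Theorem 2 (Attracting cycles).** *Let $\lambda,\gamma\in(0,1)$ and $c_\lambda<\bar c<1$. There is an instance with $c<\bar c$ that has a non-constant periodic run attracting an open set of initial vectors.*

**Theorem 3 (Runs that end in no cycle).** *Let $\lambda,\gamma\in(0,1)$ be rational and $c_\lambda<\bar c<1$. There is an instance with rational data and $c<\bar c$ such that:*

1. *in some run, the policies are not eventually periodic and the weights are not asymptotically periodic;*
2. *given a rational $w_0$, it is undecidable whether the policies are eventually periodic, and also whether the weights are asymptotically periodic.*

**Theorem 4 (Undecidability of convergence).** *Let $\lambda,\gamma\in(0,1)$ be rational and $1/(1+\lambda)<\bar c<1$. There is an instance with rational data and $c<\bar c$ for which it is undecidable, given a rational $w_0$, whether $(w_k)$ converges.*

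None of these statements depends on the tie-breaking rule.

### 4.1. Networks

A *network* has $p$ units, a matrix $S$ and a vector $\beta$. We call the entries of $x_k=\beta+Sw_k$ the *gaps*. The network evolves by

$$w_k(i)=\sigma_i(x_{k-1}(i))\,\big(\lambda x_k(i)+(1-\lambda)x_{k-1}(i)\big).\tag{8}$$

Here $\sigma_i=1$ on positive numbers. On negative numbers it equals $\sigma_i^-$, where $\sigma_i^-=-1$ for a *sign unit* and $\sigma_i^-=0$ for a *gate*. At zero it takes either value. For networks, $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Lemma 3.** *A network with $\|S\|<\bar c<1$ is realized by LSλPI on an instance with $c<\bar c$, using one extra, constant weight. The data are rational if $S$, $\beta$ and $\gamma$ are.*

*Proof.* Take states $s_i$ and $s_i'$ for $0\le i\le p$, and a large integer $R$. State $s_i$ has one action, which leads to $s_i'$ and has the $i$-th coordinate vector as its feature. Its reward is $R$ for $i=0$, and $0$ otherwise. These $p+1$ transitions are the samples.

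For $i\ge1$, state $s_i'$ has two actions. Their features are $\gamma^{-1}(\beta_i/R,\,S_{i\cdot})$ and $\sigma_i^-$ times this vector. Both lead to $s_0'$, which is absorbing and has feature $0$. All remaining rewards are $0$.

Starting from $w_0(0)=R$, equation (1) gives $w_k(0)=R$ and (8). Finally $\Sigma=I/(p+1)$, so $c\le\|S\|+\|\beta\|/R$. ∎

### 4.2. A ring at the threshold

For an $n$-periodic sequence $X$ with no zero entry, define $Y_k=\operatorname{sgn}(X_{k-1})(LX)_k$. Transforms of periodic sequences are taken over one period, at the frequencies $2\pi l/n$.

**Lemma 4.** *If $\bar c>c_\lambda$, there are an even $n$ and a rational $n$-periodic $X$, with no zero entry, such that $0<|\hat X|<\bar c\,|\hat Y|$ at every nonzero frequency.*

*Proof.* Take $g=g_\lambda$, and let $m\in\ell^2(\mathbb Z)$ be the real sequence with $\hat m=z_g$. Then $(Dm)_0=\frac12\langle\psi_g\rangle=\frac12$.

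We claim that $m$ has a unique minimum, at $k=-1$. Since $\bar D/t=-ie^{i\theta/2}$, formula (5) gives

$$(Nm)_k=\frac{\lambda g}{\pi(k+\frac12)}-\lambda^2\,1_{k=0}-b\,1_{k=-1}.$$

So $u=Dm$ satisfies $(Nu)_k=-\lambda gJ_{|k|}<0$ for $k\le-2$. Using $u_0=\frac12$, it also satisfies

$$(g^2-1+2b)u_{-1}-bu_{-2}=-\lambda gJ_1-b/2<0 .$$

The maximum argument of Lemma 2 gives $u_k<0$ for all $k\le-1$. Therefore $m_{-1}<m_{-2}<\dots<0$, and also $m_0>m_{-1}$. At a global minimum with $k\ge1$ we would have $(g^2-1)m_k\ge(Nm)_k>0$, which is impossible. This proves the claim. Since $m_k\to0$, the minimum is separated from all other values.

Let $m^{(n)}$ be the $n$-periodic sequence of mean zero whose transform is $z_g$ at the nonzero frequencies. By Riemann sums, its entries and its $\ell^2$ norm over one period converge to those of $m$. Its restriction to a period centered at $0$ therefore converges to $m$ in $\ell^2$.

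Put $X=m^{(n)}-m^{(n)}_{-1}-\eta$. For large $n$ and small $\eta>0$, we have $X_{-1}<0$, and all other entries in a period are positive. At nonzero frequencies it follows that

$$\hat X=z_g,\qquad\hat Y=Lz_g-2(LX)_0 .$$

As $n\to\infty$ and $\eta\to0$, the number $2(LX)_0=2\lambda(Dm^{(n)})_0-2\eta$ tends to $\lambda$. Moreover $|Lz_g-\lambda|=g|z_g|$ and $|z_g|\ge\lambda/(g+1)$. Since $\bar cg>1$, the required inequalities hold for a large even $n$ and a small $\eta$. They are strict, so they survive a small perturbation of $X$ to rational values. ∎

*Proof of Theorem 2.* Take $n$ sign units indexed modulo $n$, and set

$$x_k(i)=X_{k-i},\qquad w_k(i)=Y_{k-i}.\tag{9}$$

Let every entry of $\beta$ be the mean of $X$. Let $S$ be the circulant matrix with $S\mathbf 1=0$ and $Sw_0=x_0-\beta$. Its other eigenvalues are the ratios $\hat X/\hat Y$, so $\|S\|<\bar c$. If λ is rational, so is $S$, as the unique solution of a rational linear system.

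By shift invariance, (9) solves (8). No gap vanishes, so the greedy policy is constant near each point of this cycle. For a fixed policy the update is a contraction. Hence the cycle attracts a neighborhood. ∎

On this cycle, $\sum_i(-1)^iw_k(i)=(-1)^k\hat Y(\pi)$, and $\hat Y(\pi)\ne0$. So for $B\in\{0,1\}$ there is an affine function $\chi_B$ of the ring weights that equals $1$ when $k\equiv B\pmod 2$ and $0$ otherwise. We use these functions as a clock.

### 4.3. A counter machine driven by the ring

There is a counter machine whose halting problem, as a function of the initial counters, is undecidable (Minsky, 1967). Fix one, in the following normal form. Instruction $q$ tests whether counter $j(q)$ is zero, adds $\Delta_{qj}\in\{-1,0,1\}$ to each counter $\nu_j$, and then jumps according to the test. Counters never become negative. The halting instruction changes nothing and jumps to itself.

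We modify the machine using two extra counters. Before each original step, it executes a marked instruction that increments the first of them. It then moves that counter to the second one and back. Halting is unaffected. In a non-halting computation, the marked instruction occurs infinitely often with unbounded gaps, so its occurrences are not eventually periodic.

**Encoding.** Encode a configuration by $\xi=(v,u)$, where $v$ is the indicator vector of the instruction and

$$u_j=u_0\,2^{-\nu_j}\quad(j\geq1),\qquad 0<u_0\le1 .$$

For each $q$ and each $j\geq 0$, consider the affine forms

$$\ell_q^{\pm}(\xi)=\pm\big(u_{j(q)}-\tfrac34u_0\big)-2(1-v_q),\qquad\ell_{qj}(\xi)=u_j-2(1-v_q).$$

None of them vanishes on an encoding. Exactly one of the forms $\ell_q^\pm$ is positive, and it identifies the current instruction and the outcome of its test. So the next indicator vector $v'$ is linear in the bits $1_{\ell_q^\pm>0}$.

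For $\delta\in(0,1)$, and with $\Delta_{q0}=0$, the next counters are encoded by

$$u_j'=\sum_q2^{-\Delta_{qj}}\,\delta\max(\ell_{qj}(\xi),0).$$

Here $u_0'=\delta u_0$. Thus there is a linear map $\Lambda$, independent of $\delta$, such that successive encodings satisfy

$$\xi_{k+1}=\Lambda\Big(\big(1_{\ell(\xi_k)>0},\ \delta\max(\ell(\xi_k),0)\big)_\ell\Big),\tag{10}$$

where $\ell$ ranges over all the forms above. Let $\xi_{-1}$ encode the input, with $u_0=1$.

**Gates.** Add to the ring a gate $(\ell,h,B)$ for each form $\ell$, each $h\in\{1,2\}$ and each *bank* $B\in\{0,1\}$. Fix $\varepsilon>0$. We want the following behavior for every $k\equiv B\pmod2$:

$$
\begin{aligned}
x_k(\ell,h,B)&=\varepsilon\delta\,\ell(\xi_k), & w_k(\ell,h,B)&=0,\\
x_{k+1}(\ell,h,B)&=-\varepsilon h, & w_{k+1}(\ell,h,B)&=\varepsilon\,1_{\ell(\xi_k)>0}\big((1-\lambda)\delta\,\ell(\xi_k)-\lambda h\big).
\end{aligned}\tag{11}
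$$

These values satisfy (8). It remains to express the gaps as affine functions of the weights.

Write $w^1_\ell$ and $w^2_\ell$ for the two weights attached to $\ell$ in bank $B$, and define the linear map

$$Z_{1-B}(w)=\Lambda\left(\Big(\frac{w^1_\ell-w^2_\ell}{\varepsilon\lambda},\ \frac{2w^1_\ell-w^2_\ell}{\varepsilon(1-\lambda)}\Big)_\ell\right).$$

By (10) and (11), $Z_B(w_k)$ equals $\xi_k$ if $k\equiv B$, and $0$ otherwise. So the gaps in (11) are the values of

$$x(\ell,h,B)=\varepsilon\delta\,\ell(Z_B(w))-\varepsilon\big(\delta\,\ell(0)+h\big)\big(1-\chi_B(w)\big).$$

The coefficients of $\varepsilon Z_B$ do not depend on $\varepsilon$ or $\delta$. The gate rows of the network matrix therefore form a matrix $S_{\rm gate}$ of norm $O(\varepsilon+\delta)$.

*Proof of Theorem 3.* Take $\varepsilon$ and $\delta$ rational and small enough that the whole network has $\|S\|<\bar c$. Start from the vector $w_0$ given by (9) and (11). It is rational and computable from the input of the machine. No gap vanishes and each update has a unique solution, so (9) and (11) describe the run.

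If the machine halts, the signs of all $\ell(\xi_k)$ are eventually constant and $\xi_k$ converges. The policies are then eventually periodic, and the weights are asymptotically periodic.

Suppose it does not halt, and let $q$ be the marked instruction. The bit $v_q$ of $\xi_k$ is not eventually periodic. This bit is a coordinate of $Z_0(w_k)+Z_1(w_k)$, so the weights are not asymptotically periodic. It equals $1$ exactly when one of the two gates $(\ell_{q0},1,B)$ has a positive gap, so the policies are not eventually periodic either. Both claims follow. ∎

### 4.4. Stopping the ring

For Theorem 4, the machine must be able to stop its own clock with a very weak signal. We use the cyclic shift of Griewank et al. (2015), tuned so that its cycle barely exists.

*Proof of Theorem 4.* Take $n\geq4$ sign units, with $n$ even, and gaps

$$x(i)=1-\zeta+\zeta\,w(i-1),\qquad\zeta=\frac1{1-\lambda+\lambda\mu},\qquad 1<\mu<2 .$$

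The matrix of this ring has norm $\zeta$. Put

$$X_j=1-(1+\eta)\mu^{\,j-n+1}\quad(0\le j<n),\qquad\eta=\frac{\lambda(2-\mu-\mu^{1-n})}{2-2\lambda+\lambda\mu+\lambda\mu^{1-n}} .$$

Let $\mu_n$ be the root of $\mu+\mu^{1-n}=2$ in $(1,2)$. As $\mu\uparrow\mu_n$, the number $\eta$ tends to $0$ from above. For $\mu$ close enough to $\mu_n$, we have $X_{n-1}=-\eta<0$, and the other entries are positive.

The definition of $\zeta$ gives $X_j=1-\zeta+\zeta Y_{j+1}$ for $j<n-1$, and the definition of $\eta$ gives it for $j=n-1$. So (9) is again a cycle. Since $X_j$ decreases with $j$, we have $\hat Y(\pi)=-\hat X(\pi)/\zeta\ne0$, also in the limit $\mu=\mu_n$. Thus this ring provides a clock.

Because $\mu_n\to2$, we can fix $n$ such that $\zeta<\bar c$ and $2\lambda\zeta<1$ at $\mu=\mu_n$. All estimates below are uniform in the input of the machine and in $\mu$ near $\mu_n$.

Attach the gates of Section 4.3, with $\varepsilon$ and $\delta$ so small that

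$$\|S\|<\bar c,\qquad2\|S_{\rm gate}\|<1-\bar c .$$

Let $H(w)$ be the halting coordinate of $Z_0(w)+Z_1(w)$, and add $\vartheta H(w)$ to every ring gap. Take a rational $\vartheta>0$ small enough to preserve $\|S\|<\bar c$. By (8),

$$\|w_k\|\le\max\big(\|w_0\|,\ \|\beta\|/(1-\bar c)\big).$$

Our initial vectors are uniformly bounded. So by reducing $\vartheta$ we can also ensure that $|\vartheta H(w_k)|<1-\zeta$ along all the runs considered.

If the machine does not halt, then $H(w_k)=0$ throughout. The ring stays on its cycle and the run does not converge. Otherwise, let $k_0\ge1$ be the first time at which $\xi_k$ is a halting configuration. The feedback has no effect before time $k_0$.

**At time $k_0$ all ring gaps become positive.** At that step, the linear system (8) is perturbed by $O(\vartheta)$, and its inverse has norm at most $1/(1-\lambda\bar c)$. So $H(w_{k_0})=1+O(\vartheta)\ge\frac12$ for small $\vartheta$. The displacement $f$ of the ring gaps from the cycle satisfies

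$$f(i)=\vartheta H(w_{k_0})\pm\lambda\zeta f(i-1).$$

Hence $\max_i|f(i)|\le\vartheta H(w_{k_0})/(1-\lambda\zeta)$, and then $f(i)\ge\vartheta(1-2\lambda\zeta)/2$ for every $i$. We now fix a rational $\mu<\mu_n$ for which $\eta$ is smaller than this bound.

**They stay positive.** If all ring gaps are positive at time $k-1$, taking minima over the ring gives

$$(1-\lambda\zeta)\min_ix_k(i)\ge1-\zeta+\vartheta H(w_k)+\zeta(1-\lambda)\min_ix_{k-1}(i)>0 .$$

**The run converges.** Consider the map that sends $w$ to $x(i)$ on the ring and to $\max(x(i),0)$ on the gates. It is a contraction. Let $w^\circ$ be its fixed point, and put $e_k=w_k-w^\circ$.

For $k>k_0$, a ring coordinate satisfies $e_k(i)=\lambda(Se_k)(i)+(1-\lambda)(Se_{k-1})(i)$. A gate satisfies

$$w_k(i)=\max(x_{k-1}(i),0)+\lambda\sigma\,\big(x_k(i)-x_{k-1}(i)\big)$$

for some $\sigma\in\{0,1\}$. So for a gate, $|e_k(i)|\le\lambda|(Se_k)(i)|+(1+\lambda)|(Se_{k-1})(i)|$. Together these give

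$$(1-\lambda\bar c)\|e_k\|\le\big((1-\lambda)\bar c+2\|S_{\rm gate}\|\big)\|e_{k-1}\|,$$

and therefore $e_k\to0$. The run converges exactly when the machine halts. ∎

### 4.5. Discussion

None of these failures requires approximation error. In Lemma 3, the rewards at the states $s_i'$ do not affect the run. Setting them to $\phi(s_i',a)^{\mathrm T}w^*$ makes $\phi^{\mathrm T}w^*$ the optimal value function. Fitted Value Iteration then converges to it geometrically from the same samples.

The examples do use the freedom of off-policy sampling, and we make no claim of sharpness for samples from a stationary trajectory. Theorems 3 and 4 concern exact arithmetic, since the counters are stored in ratios of vanishing weights. The cycles of Theorem 2 are attracting and do not need exact initialization.

## Conclusion

For the fixed-point version of LSλPI with $\lambda\le0.73$, one explicit constant separates two regimes. Below $c_\lambda$, every run converges at a rate independent of the numbers of features, actions and samples. Above it, runs can cycle, and for rational λ no algorithm can tell whether a run will end in a cycle. The threshold also widens the range of safe parameters: at $c=0.65$ it certifies $\lambda=1/2$, whereas the one-step estimate requires $\lambda<0.27$.

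Three questions remain open: the gap between $0.96\,c_\lambda$ and $c_\lambda$ for $\lambda>0.73$, the decidability of convergence between $c_\lambda$ and $1/(1+\lambda)$, and the threshold for the Bellman residual version.
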